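# The lower-order term in the integrality gap of Vertex Cover SDPs, for graphs and for hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the integrality gap of the standard semidefinite programming (SDP) relaxation for VERTEX COVER on $n$-vertex graphs is
$$2-(2+o(1))\frac{(\ln\ln n)^2}{\ln n}.$$
The best earlier bounds known to us placed its distance from 2 between the orders $\log\log n/\log n$ and $\sqrt{\log\log n/\log n}$. Together with a theorem of Karakostas, our result shows that the triangle inequalities, with their antipodal versions, do lower the worst-case gap.

Hypergraphs behave differently. For $k$-uniform hypergraphs with fixed $k\ge3$, we add all $\ell_1$ inequalities, and so all hypermetric inequalities, as well as any constant number of Sherali–Adams rounds. We show that the gap is still at least $k-O((\log\log n)^3/\log n)$. Thus Halperin's ratio $k-\Omega(\log\log n/\log n)$ is optimal for these relaxations, up to a factor $O((\log\log n)^2)$ in the lower-order term.

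## 1 Introduction

In the VERTEX COVER problem we are given a graph, or a $k$-uniform hypergraph, and seek a smallest set of vertices meeting every edge. Ratio $k$ is easy to achieve. Khot and Regev [KR] showed that no smaller constant is possible under the Unique Games Conjecture, and recent preprints [OAI] announce a proof of that conjecture. What remains is the term by which an efficient algorithm can fall below $k$.

The standard SDP for a graph $G=(V,E)$ is
$$
\begin{array}{lll}
\min&\sum_{i\in V}(1+\mathbf v_0\cdot\mathbf v_i)/2\\
\text{s.t.}&(\mathbf v_0-\mathbf v_i)\cdot(\mathbf v_0-\mathbf v_j)=0&\forall ij\in E\\
&\|\mathbf v_i\|=1&\forall i\in\{0\}\cup V.
\end{array}\tag{1}
$$
Halperin [Hal] rounded it with ratio $2-(2-o(1))\ln\ln n/\ln n$. Kleinberg and Goemans [KG] proved that its gap is $2-o(1)$, using the graphs of Frankl and Rödl [FR]. With the best choice of parameters these graphs give $2-O(\sqrt{\log\log n/\log n})$.

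One can tighten (1) by inequalities on the distances $\|\mathbf v_i-\mathbf v_j\|^2$ that hold for all $\ell_1$ metrics. The gap stays $2-o(1)$ under the triangle inequalities [Cha] and the pentagonal inequalities [HMM]. Georgiou, Magen and Tourlakis proved the same for hypermetric inequalities on $O(\sqrt{\log n/\log\log n})$ points [GMT08], and later for all hypermetric inequalities [GMT09].

On the other side, Karakostas [Kar] imposed the triangle inequalities on the vectors $\pm\mathbf v_i$ and used the structure theorem of Arora, Rao and Vazirani [ARV] to obtain ratio $2-\Omega(1/\sqrt{\log n})$. Imposing all $\ell_1$ inequalities removes the gap entirely [HMM].

The lower bounds just listed all use the same graphs, with or without the added inequalities. They leave open whether the triangle inequalities improve the relaxation or merely permit a better analysis. Our first theorem settles this by determining the gap of (1).

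**Theorem 1** *The integrality gap of SDP (1) on graphs with at most $n$ vertices is $2-(2+o(1))(\ln\ln n)^2/\ln n$.*

In particular, no rounding of (1) matches Karakostas's ratio against the SDP value. The proof also applies to coloring. Karger, Motwani and Sudan [KMS] color graphs of vector chromatic number $2+\epsilon$ with $n^{O(\epsilon)}$ colors; see also [AK]. We find the correct exponent as $\epsilon\to0$.

**Corollary 1** *Let $\chi(n,\epsilon)$ be the largest chromatic number of an $n$-vertex graph with vector chromatic number at most $2+\epsilon$. The lower and upper limits of $\ln\chi(n,\epsilon)/\ln n$, as $n\to\infty$, are both $(\frac12+o(1))\,\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$. The same holds for the strict vector chromatic number, that is, the Lovász theta function of the complement.*

For hypergraphs, Halperin [Hal] achieved ratio $k-(1-o(1))k\ln\ln n/\ln n$. It is natural to hope that triangle inequalities again replace $\log n$ by $\sqrt{\log n}$. We show that they do not, and neither do all $\ell_1$ inequalities together. Let $\mathrm{SDP}_r$ be the SDP with Sherali–Adams constraints on sets of $r$ vertices, and let $\mathrm{SDP}^{\ell_1}_r$ be its tightening by all $\ell_1$ inequalities (see Section 2).

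**Theorem 2** *Fix $k\ge3$. There are $c,C>0$ such that for all large $n$ and all $r\ge k$, the integrality gaps of $\mathrm{SDP}_r$ and $\mathrm{SDP}_r^{\ell_1}$ on $k$-uniform hypergraphs with at most $n$ vertices lie between*
$$k-C(4r)^r\frac{(\ln\ln n)^3}{\ln n}\qquad\text{and}\qquad k-c\,\frac{\ln\ln n}{\ln n}.$$

The new part is the lower bound; the upper bound is Halperin's argument. The gap is therefore $k-(\log n)^{-1+o(1)}$ whenever $k\le r=o(\log\log n/\log\log\log n)$. Earlier gaps for hypergraphs, such as those in the Lovász–Schrijver hierarchies [AAT, Tou], concern the leading constant. We make no claim about the Lasserre hierarchy, and we prove no hardness result.

We now outline the proofs and their sources. The rounding for Theorem 1 thresholds a smoothed version of the Gaussian projection used in [KMS]. Its loss is governed by the dimension of the SDP solution at the scale of the smoothing. An identity of Guo, Shamai and Verdú [GSV] bounds the sum of these dimensions over all scales by about $\ln n$, and choosing a random scale gains a factor of $\ln\ln n$.

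Paying only for growth at one scale is a known idea in metric embeddings; see Chang, Naor and Ren [CNR]. Spalding-Jamieson [SJ] recently gained a $\log\log n$ factor in the related problem of mapping Euclidean point sets to the line. Our argument also yields the sharp constant.

The matching examples are discretized spheres, as in Feige, Langberg and Schechtman [FLS]. Such graphs satisfy the edge constraint of (1) only as an inequality. We use the Frankl–Rödl theorem to make it an equality at negligible cost.

For Theorem 2 we replace the Hamming cube by an exponentially smaller object, in the spirit of the short code [BGH+]. We prove a concentration inequality for $k$-tuples of its points, which uses $k\ge3$, and pass to a product by Maurey's method [Mau].

## 2 Preliminaries

All instances are unweighted. An *independent set* is a set of vertices containing no edge, that is, the complement of a vertex cover.

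We use the Gaussian Poincaré inequality (an $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$) and the Efron–Stein inequality; see [BLM]. We also use the isodiametric inequality: a set in $\mathbb R^d$ has volume at most that of a ball of the same diameter. Two further results are needed.

**Fact 1** ([GSV]) *Let $U$ be a random vector with at most $N$ values, and let $Z$ be an independent standard Gaussian vector. Then*
$$\int_0^\infty\beta\;\mathbb E\big\|U-\mathbb E[U\mid\beta U+Z]\big\|^2\,d\beta\le\ln N .$$

Indeed, [GSV] show that the integrand is the derivative in $\beta$ of the mutual information between $U$ and $\beta U+Z$.

**Fact 2** ([FR]) *For every $0<\eta<1/4$ there is $c>0$ such that the following holds for large $D$. If $\mathcal F,\mathcal F'$ are families of subsets of $[D]$ with $|\mathcal F||\mathcal F'|>(4-c)^D$, then every integer in $[\eta D,(\frac12-\eta)D]$ equals $|F\cap F'|$ for some $F\in\mathcal F$ and $F'\in\mathcal F'$.*

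**Relaxations for hypergraphs.** Let $r\ge k$. A solution of $\mathrm{SDP}_r$ gives, for each set $S$ of at most $r$ vertices, a distribution $\mu_S$ on the independent subsets of $S$. These distributions must have consistent marginals.

Write $X_i=-1$ if $i$ is in the independent set and $X_i=1$ otherwise. The solution also contains unit vectors with
$$\mathbf v_0\cdot\mathbf v_i=\mathbb EX_i,\qquad \mathbf v_i\cdot\mathbf v_j=\mathbb EX_iX_j .$$
The objective is that of (1). For $k=r=2$ this is SDP (1).

In $\mathrm{SDP}^{\ell_1}_r$ we further require the Gram matrix of all the vectors to be a convex combination of matrices $xx^t$ with $x\in\{-1,1\}^{\{0\}\cup V}$. Then the squared distances among the vectors $\pm\mathbf v_i$ form an $\ell_1$ metric. In particular they satisfy all hypermetric and antipodal triangle inequalities.

## 3 Construction and proof for graphs

A *$\theta$-representation* of a graph assigns unit vectors $\mathbf u_i$ to the vertices so that $\|\mathbf u_i+\mathbf u_j\|\le\theta$ on every edge. It is *strict* if this norm is the same on all edges. Put
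$$\kappa=\ln(1/\theta),\qquad m=\frac{\ln n}{\kappa},\qquad L=\frac{\theta^2m}{8}.$$

**Theorem 3** *For every $\eta>0$, the following hold if $\theta$ is small enough and $L$ is large enough.*

*(a) Every graph with at most $n$ vertices and a $\theta$-representation has an independent set containing at least an $e^{-(1+\eta)L}$ fraction of its vertices.*

*(b) Some graph with at most $n$ vertices has a strict $\theta$-representation and no independent set containing more than an $e^{-(1-\eta)L}$ fraction of its vertices.*

We first deduce Theorem 1. Fix a small $\zeta>0$, and let
$$\tau=(1\pm\zeta)\frac{(\ln\ln n)^2}{\ln n},\qquad\theta^2=4\tau .$$
Then $\kappa=(\frac12+o(1))\ln\ln n$ and $L=(1\pm\zeta+o(1))\ln\ln n$.

For the upper bound take the minus sign. Given a solution of (1), put $s_i=\mathbf v_0\cdot\mathbf v_i$. The edge constraint says that $\|\mathbf v_i+\mathbf v_j\|^2=2(s_i+s_j)$. So an edge that misses $P=\{i:s_i>\tau\}$ lies inside $M=\{i:|s_i|\le\tau\}$, and the $\mathbf v_i$ form a $\theta$-representation of the graph induced on $M$.

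By (a), $M$ contains an independent set $I$ with $|I|\ge(\ln n)^{-1+\zeta/2}|M|\ge2\tau|M|$. The set $P\cup(M\setminus I)$ is a vertex cover of size at most
$$\frac2{1+\tau}\sum_{i\in P}\frac{1+s_i}2+\frac{2(1-2\tau)}{1-\tau}\sum_{i\in M}\frac{1+s_i}2\le\frac2{1+\tau}\sum_{i\in V}\frac{1+s_i}2 .$$

For the lower bound take the plus sign and the graph from (b). Its independent sets have density at most $(\ln n)^{-1-\zeta/2}=o(\tau)$. Let $\theta'\le\theta$ be the common norm on its edges, and define $s$ by $4s/(1+s)=\theta'^2$.

Take a unit vector $\mathbf v_0$ orthogonal to all $\mathbf u_i$, and put $\mathbf v_i=s\mathbf v_0+\sqrt{1-s^2}\,\mathbf u_i$. On edges $\mathbf u_i\cdot\mathbf u_j=-(1-s)/(1+s)$, so these vectors are feasible for (1). Their value is $2|V|/(4-\theta'^2)\le|V|/(2-2\tau)$, and the gap is at least $2-2\tau-o(\tau)$. Letting $\zeta\to0$ proves Theorem 1.

For Corollary 1, note that a vector $(2+\epsilon)$-coloring is a $\theta$-representation with $\theta^2=2\epsilon/(1+\epsilon)$. For this $\theta$ we have $L/\ln n=(\frac12+o(1))\epsilon/\ln(1/\epsilon)$. Removing independent sets repeatedly by (a) uses $O(e^{(1+\eta)L}\ln n)$ colors, while the graph in (b) needs $e^{(1-\eta)L}$ colors.

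Before proving Theorem 3 we explain the value of $L$. A $\theta$-net of the sphere in $\mathbb R^m$ has about $\theta^{-m}=n$ points. A cap at height $\theta/2$ is independent and has measure about $e^{-L}$. Part (a) says that no configuration of $n$ vectors is worse than this sphere.

In both proofs we fix a small $\eta$ and obtain the claim with $O(\eta)$ in place of $\eta$. The notation $o(\cdot)$ refers to $\theta\to0$ and $L\to\infty$. Note that $\theta\sqrt m=\sqrt{8L}\to\infty$.

**Proof:** [of Theorem 3(a)] Let $U=\pm\mathbf u_i$, with the sign and the vertex chosen uniformly. For $\beta>0$ define
$$\Psi(x)=\Psi_\beta(x)=\frac1\beta\ln\mathbb E_U\,e^{\beta\,x\cdot U}.$$
This function is convex, even and 1-Lipschitz. Since $\|U\|=1$, Bayes' rule gives $\nabla\Psi(x)=\mathbb E[U\mid\beta U+Z=x]$.

Choose $\beta$ so that $\ln\beta$ is uniform on $[\ln\beta_0,\ln\beta_1]$, where
$$\beta_0=\kappa\sqrt{\ln n},\qquad\beta_1=\frac{\sqrt m}{\theta\kappa}.$$
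This interval has length $\kappa-\frac52\ln\kappa$. By Fact 1,
$$\mathbb E\big[\beta^2\|\nabla\Psi(\beta U+Z)-U\|^2\big]\le\frac{\ln 2n}{(1-o(1))\kappa}=(1+o(1))m .$$
As $\nabla\Psi$ is odd, we may fix the sign of $U$ here. So for a uniform vertex $i$ and a standard Gaussian vector $z$, Markov's inequality gives
$$\Pr_{\beta,i,z}\Big[\beta\,\|\nabla\Psi(z+\beta\mathbf u_i)-\mathbf u_i\|\le(1+\eta)\sqrt m\Big]\ge\eta .\tag{2}$$

Set
$$\lambda=(1+2\eta)\theta\sqrt m,\qquad\xi=\tfrac12(1+3\eta)\theta\sqrt m,\qquad b=\beta-\xi .$$
Note that $\xi=o(\beta_0)$. The rounding draws a standard Gaussian vector $g$ and outputs the set $I(g)$ of vertices $i$ that satisfy both
$$\beta\,\|\nabla\Psi(g+b\mathbf u_i)-\mathbf u_i\|\le(1+\eta)\sqrt m\tag{3}$$
and
$$\Psi(g+b\mathbf u_i)-\Psi(g-b\mathbf u_i)>\lambda .\tag{4}$$

*The output is independent.* Suppose that $ij$ is an edge and $i$ satisfies (3). Put $\mathbf e=\mathbf u_i+\mathbf u_j$, so that $\mathbf u_i\cdot\mathbf e=\|\mathbf e\|^2/2\le\theta^2/2$. By convexity,
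$$\Psi(g+b\mathbf u_i)-\Psi(g-b\mathbf u_j)\le b\,\nabla\Psi(g+b\mathbf u_i)\cdot\mathbf e\le(1+\eta)\theta\sqrt m+\frac{\beta_1\theta^2}2\le\lambda .$$
If $j$ also satisfies (3), the same bound holds with $i$ and $j$ exchanged. Adding the two bounds shows that $i$ and $j$ cannot both satisfy (4).

*The output is large.* Fix $\beta$ and $i$, write $\mathbf u=\mathbf u_i$, and substitute $g=z+\xi\mathbf u$. Condition (3) becomes the event in (2). Let $\psi(s)=\Psi(-z+s\mathbf u)$. Since $\Psi$ is even, the left side of (4) equals
$$\big[\Psi(z+\beta\mathbf u)-\Psi(-z+\beta\mathbf u)\big]+\big[\psi(\beta)-\psi(\beta-2\xi)\big].\tag{5}$$

The first bracket is an odd 2-Lipschitz function of $z$. For standard Gaussian $z$ it has mean 0 and variance at most 4. Hence, with probability $1-o(1)$, all of the following hold:

- the first bracket is at least $-L^{1/4}$;
- $z\cdot\mathbf u\le L^{1/4}$;
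- $\max_j|z\cdot\mathbf u_j|\le2\sqrt{\ln n}$.

Assume that they do. Then $\psi(0)\le2\sqrt{\ln n}$. Keeping only the term $U=\mathbf u$ in the definition of $\Psi$ gives $\psi(\beta)\ge\beta-2\sqrt{\ln n}-(\ln2n)/\beta$. Since $\psi$ is convex and $\beta\ge\beta_0$,
$$\psi(\beta)-\psi(\beta-2\xi)\ge\frac{2\xi}\beta\big(\psi(\beta)-\psi(0)\big)\ge(1-o(1))\,2\xi .$$
So (5) is at least $(1-o(1))2\xi-L^{1/4}$, which exceeds $\lambda$.

Let $\mathcal E_{\beta,i}$ be the set of $z$ satisfying the three conditions above and the event in (2). Its Gaussian measure, averaged over $\beta$ and $i$, is at least $\eta/2$. For $z\in\mathcal E_{\beta,i}$ we have $i\in I(z+\xi\mathbf u_i)$. Translating the Gaussian density gives
$$\Pr_g[i\in I(g)]\ge\mathbb E_z\Big[\mathbf 1_{\mathcal E_{\beta,i}}(z)\,e^{-\xi z\cdot\mathbf u_i-\xi^2/2}\Big]\ge\Pr[\mathcal E_{\beta,i}]\;e^{-\xi L^{1/4}-\xi^2/2}.$$
Here $\xi^2/2=(1+3\eta)^2L$ and $\xi L^{1/4}=o(L)$. So the expected density of $I(g)$ is at least $e^{-(1+O(\eta))L}$. $\square$

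**Proof:** [of Theorem 3(b)] Let
$$d=\lfloor(1-\eta)m\rfloor,\qquad R^2=\Big\lceil\frac d{(\eta\theta)^2}\Big\rceil,\qquad q=\Big\lfloor\frac{\theta^2R^2}2\Big\rfloor,\qquad D=4q .$$
Then $R=o(d)$, because $\theta\sqrt d\to\infty$. Also $D=\Theta(d/\eta^2)$.

We first round each point $x$ of the sphere of radius $R$ in $\mathbb R^d$ to an integer vector of exactly the same norm. Start with all coordinates rounded towards zero, and switch them one at a time to being rounded away from zero. Each switch raises the squared norm by at most $2R+1$. So the last vector $\bar x$ in this sequence with norm at most $R$ has $R^2-\|\bar x\|^2\le2R+1$.

Append $R^2-\|\bar x\|^2$ ones, and pad with zeros to a common length. The resulting integer vector $\hat x$ has norm $R$. Viewing $x$ as padded with zeros, we have
$$\|\hat x-x\|\le\sqrt{d+2R+1}\le2\eta\theta R .\tag{6}$$

Let $X$ be the set of vectors $\hat x$, and let $\nu$ be the image on $X$ of the uniform measure on the sphere. Counting integer points in the ball by volume gives $|X|\le(O(1/\eta\theta))^d$.

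Let $W$ be the family of subsets of $[D]$ of size $D/2$. For $F\in W$, let $\mathbf w_F\in\{-1,1\}^D$ be its sign vector. Our graph has vertex set $X\times W$, and $(p,F)$ is adjacent to $(p',F')$ when
$$\tfrac12\|p+p'\|^2+|F\cap F'|=q .$$
Assign to $(p,F)$ the unit vector $(2p,\mathbf w_F)/\sqrt{4R^2+D}$. Since $\|\mathbf w_F+\mathbf w_{F'}\|^2=8|F\cap F'|$, the two vectors on any edge have a sum of squared norm $8q/(4R^2+D)\le\theta^2$. This is a strict $\theta$-representation.

Let $I$ be an independent set. Call $p\in X$ *heavy* if $I$ contains at least an $e^{-L}$ fraction of $\{p\}\times W$. Suppose that $p,p'$ are heavy and $\|p+p'\|\le(1-\eta)\theta R$. Then
$$q-\tfrac12\|p+p'\|^2=q-R^2-p\cdot p'$$
is an integer in $[\eta D/4,D/4]$. As $L=o(D)$, the two fibers of $I$ each have size $2^{D-o(D)}$. Fact 2 then produces an edge inside $I$, a contradiction.

Let $A$ be the set of points $x$ of the sphere for which $\hat x$ is heavy, and let $s=(1-5\eta)\theta$. By (6) and the last paragraph, $\|x+x'\|>sR$ for all $x,x'\in A$. Hence the set $\{\rho x:x\in A,\ 0\le\rho\le1\}$ has diameter at most $R\sqrt{4-s^2}$. By the isodiametric inequality, $A$ has measure at most
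$$(1-s^2/4)^{d/2}\le e^{-ds^2/8}\le e^{-(1-O(\eta))L}.$$
So, under the product of $\nu$ and the uniform measure on $W$, the set $I$ has measure at most $e^{-L}+e^{-(1-O(\eta))L}$.

To remove the weights, replace each vertex $(p,F)$ by $\lfloor2|X|\nu(p)\rfloor$ copies with the same vector and the same neighbors. These numbers, summed over $p$, total between $|X|$ and $2|X|$. So the bound on the density of independent sets at most doubles. The number of vertices is at most
$$2|X|\,2^D\le e^{d\kappa+O_\eta(d)}\le n^{1-\eta+o(1)}\le n.\qquad\square$$

## 4 $\ell_1$ inequalities vs. hypergraphs

In this section we prove Theorem 2. We first build a hypergraph with no large independent set, together with a random set of density $1/k$ that misses each edge with small probability. We then turn this random set into a feasible solution. Implicit constants depend only on $k\ge3$.

Let $\Omega=\{0,1\}^t$, and write $|T|$ for the uniform measure of $T\subseteq\Omega$. A *coloring* is a map $a:\Omega\to\mathbb Z_k$. Let $\operatorname{dist}(a,a')$ be the measure of the set where two colorings differ. Let $\operatorname{cost}(a_1,\dots,a_k)$ be the measure of the set of $\omega$ at which $a_1(\omega),\dots,a_k(\omega)$ are not all distinct. A coloring is *affine* if it has the form $y(\omega)=y_0+\sum_jy_j\omega_j$.

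A *cell of level $j$* is a subset of $\Omega$ obtained by fixing the first $j$ coordinates. A cell $T$ of level $j<t$ divides $\Omega$ into four *atoms*. The atoms $T_0,T_1$ are the parts of $T$ with $\omega_{j+1}=0,1$, and $T_2,T_3$ are the corresponding parts of $\Omega\setminus T$.

For $g=(g_0,\dots,g_3)\in\mathbb Z_k^4$, let $g_T$ be the coloring equal to $g_x$ on $T_x$. Call $g$ *flat* if $g_0=g_2$ and $g_1=g_3$. In that case $g_T$ is affine.

Let $\mathcal Z$ be the set of tuples $(j,\omega^*,y,g)$ with $0\le j<t$, $\omega^*\in\Omega$, $y$ affine and $g\in\mathbb Z_k^4$. Such a tuple stands for the coloring $y+g_T$, where $T$ is the level-$j$ cell containing $\omega^*$. We give $\mathcal Z$ the uniform measure. Note that $\ln|\mathcal Z|=\Theta(t)$.

**Lemma 1** *There is a constant $K\ge1$ such that the following holds with $\lambda=1/(Kt)$. Suppose that $h_1,\dots,h_k:\mathcal Z\to\mathbb R\cup\{-\infty\}$ satisfy $\sum_ih_i(z_i)\le\operatorname{cost}(z_1,\dots,z_k)$ for all $z_1,\dots,z_k$. Then*
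$$\sum_{i=1}^k\frac1\lambda\ln\mathbb E\,e^{\lambda h_i}\le2^{-t}.$$

Here is the intuition. If the $h_i$ nearly meet the constraint on tuples of cost 0, then each is nearly additive over disjoint regions of $\Omega$. A Lipschitz function that is additive over all $2^t$ points has variance $O(2^{-t})$. We reach single points by halving $\Omega$ a total of $t$ times, and $\mathcal Z$ contains just the colorings needed for these steps. It has $2^{O(t)}$ elements, while the full cube of colorings has $k^{2^t}$.

**Proof:** We may assume that no $h_i$ is identically $-\infty$. Replace $h_i$ by the function
$$a\mapsto\max_{z\in\mathcal Z}\big(h_i(z)-\operatorname{dist}(a,z)\big).$$
This function is defined on all colorings, is 1-Lipschitz, and is at least $h_i$ on $\mathcal Z$. The hypothesis now holds for all $k$-tuples of colorings, because cost is 1-Lipschitz in each argument.

Put $\Delta=-\sum_i\mathbb Eh_i$. We will show that $\Delta\ge0$ and that each $h=h_i$ satisfies
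$$\operatorname{Var}h=O(2^{-t}+t\Delta).\tag{7}$$

*Additivity.* Fix a cell $T$ of level $j<t$ and an affine $y$. Call $(g^1,\dots,g^k)$ *proper* if, for each atom $x$, the values $g^1_x,\dots,g^k_x$ are distinct. The colorings $y+g^l_T$ then have cost 0, so their *slack* $-\sum_lh_l(y+g^l_T)$ is nonnegative.

Let $\Delta(T,y)$ be the largest slack of a proper tuple, and let $\Delta_j$ be its average over $y$ and the cells of level $j$. In a uniformly random proper tuple each $g^l$ is uniform. So the slack, averaged over $j,T,y$ and the $(k!)^4$ proper tuples, equals $\Delta$. Therefore $\Delta\ge0$ and
$$\sum_{j<t}\Delta_j\le(k!)^4\,t\Delta .\tag{8}$$

Let $F(g)=h(y+g_T)$, where $h=h_i$. Consider a mixed second difference of $F$, formed by changing $g$ at an atom $x$ and at another atom $x'$. Since $k\ge3$, we can choose indices $i',i''$ such that $i,i',i''$ are distinct. Extend $g=g^i$ to a proper tuple in which $g^{i'}_x$ is the new value at $x$ and $g^{i''}_{x'}$ is the new value at $x'$.

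Make the first change by swapping values with $g^{i'}$ at $x$, and the second by swapping with $g^{i''}$ at $x'$. All four resulting tuples are proper, and only $g^i$ is affected by both swaps. So the mixed difference of $F$ is an alternating sum of four slacks, and its absolute value is at most $2\Delta(T,y)$.

Write $\approx$ for equality up to $O(\Delta(T,y))$. Changing $0$ to $g$ one atom at a time now gives
$$h(y+g_T)\approx A+\sum_{x=0}^3\Phi_x(g_x)\qquad\text{for all }g .\tag{9}$$
Here $A$ does not depend on $g$, and
$$\Phi_x(c)=h(y+c\mathbf 1_{T_x})-\mathbb E_{c'}\,h(y+c'\mathbf 1_{T_x}).$$
Each $\Phi_x$ has mean zero, and $|\Phi_x|\le|T_x|$.

*Energy.* For any cell $S$ and coloring $a$, let $\phi(S,a)=h(a)-\mathbb E_c\,h(a+c\mathbf 1_S)$, so that $|\phi(S,a)|\le|S|$. Define
$$e_j=\sum_{S\text{ of level }j}\mathbb E_y\,\phi(S,y)^2 ,$$
where $y$ is a uniform affine coloring. Clearly $e_t\le2^{-t}$. By (9),
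$$\phi(T,y+g_T)\approx\Phi_0(g_0)+\Phi_1(g_1),\qquad\phi(T_x,y+g_T)\approx\Phi_x(g_x)\quad(x=0,1).\tag{10}$$
All these quantities are at most $|T|$ in absolute value, so their squares agree up to $O(|T|\,\Delta(T,y))$.

Take $g$ uniformly among the flat vectors. Then $g_0$ and $g_1$ are independent, and the term $\Phi_0(g_0)\Phi_1(g_1)$ has mean zero. Also, $y+g_T$ is a uniform affine coloring when $y$ is. Averaging over $g$ and $y$ gives
$$\mathbb E_y\phi(T,y)^2\le\mathbb E_y\phi(T_0,y)^2+\mathbb E_y\phi(T_1,y)^2+O\big(|T|\,\mathbb E_y\Delta(T,y)\big).$$
Summing over the cells of level $j$ gives $e_j\le e_{j+1}+O(\Delta_j)$. By (8),
$$e_j=O(2^{-t}+t\Delta)\qquad\text{for all }j .\tag{11}$$

*Variance.* Let $\bar h(a)=\mathbb E_c\,h(a+c)$, so that $h(a)=\bar h(a)+\phi(\Omega,a)$. By (9), $\bar h(y+g_T)\approx A$ for every $g$. In particular $\bar h(y+c\,\omega_{j+1})\approx\bar h(y)$, for any cell $T$ of level $j$.

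The difference of these two values is also at most 1, so its mean square is $O(\Delta_j)$. As $\bar h(y)$ does not depend on $y_0$, the Efron–Stein inequality and (8) give
$$\operatorname{Var}_y\bar h(y)=O(t\Delta).\tag{12}$$

Finally, take a uniform element $y+g_T$ of $\mathcal Z$. Let
$$y'=y+(g_2,g_3,g_2,g_3)_T,\qquad y''=y+(g_0,g_1,g_0,g_1)_T .$$
Each is a uniform affine coloring, independent of $T$. By (9) and (10),
$$h(y+g_T)\approx\bar h(y')+\phi(\Omega,y')+\phi(T,y'')-\phi(T,y') .$$
The error here is also at most 3, so its mean square is $O(\Delta)$. The four terms on the right have variance $O(2^{-t}+t\Delta)$ by (11) and (12). This proves (7).

To finish, choose $K\ge1$ so that $\sum_i\operatorname{Var}h_i\le K(2^{-t}+t\Delta)$. We have $|h_i-\mathbb Eh_i|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$\sum_i\frac1\lambda\ln\mathbb E\,e^{\lambda h_i}\le-\Delta+\lambda K(2^{-t}+t\Delta)\le2^{-t}.\qquad\square$$

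Let $B=2^t$ and $V=\mathcal Z^B$. The cost of $k$ elements of $V$ is the average of the costs in the $B$ coordinates.

**Lemma 2** *There is $\epsilon=O(t^22^{-t})$ such that every subset of $V$ of density at least $2^{-t}$ contains $k$ elements of cost at most $\epsilon$.*

**Proof:** We claim that for every $b\ge1$, if $F_1,\dots,F_k:\mathcal Z^b\to\mathbb R\cup\{-\infty\}$ satisfy
$$\sum_iF_i(z^i)\le\sum_{\sigma\le b}\operatorname{cost}(z^1_\sigma,\dots,z^k_\sigma)\quad\text{for all }z^1,\dots,z^k,$$
then
$$\sum_i\frac1\lambda\ln\mathbb E\,e^{\lambda F_i}\le b\,2^{-t}.$$

The case $b=1$ is Lemma 1. For $b>1$, fix the first $b-1$ coordinates of every $z^i$. Subtract their total cost from $F_1$ and apply Lemma 1 in the last coordinate. This shows that the functions $F_i'=\lambda^{-1}\ln\mathbb E_{z_b}e^{\lambda F_i}$ satisfy the hypothesis for $b-1$, once $2^{-t}$ is subtracted from $F'_1$. The claim follows by induction.

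Now let $I\subseteq V$ have density at least $2^{-t}$, and let $\epsilon_0$ be the least cost of a $k$-tuple from $I$. Apply the claim with $b=B$, and with $F_i=B\epsilon_0/k$ on $I$ and $-\infty$ elsewhere. We get
$$B\epsilon_0-\frac{kt\ln2}{\lambda}\le1 .$$
So we may take $\epsilon=(1+kKt^2)2^{-t}$. $\square$

**Proof:** [of Theorem 2] For the lower bound, choose the largest $t$ with $|V|\le n$. Since $\ln|V|=\Theta(t2^t)$, we have $t=\Theta(\ln\ln n)$ and
$$2^{-t}\le\epsilon=O\big((\ln\ln n)^3/\ln n\big).$$
The edges of our hypergraph are the $k$-tuples in $V$ of cost at most $\epsilon$. A tuple with a repeated element has cost 1, so every edge has $k$ distinct vertices. By Lemma 2, every vertex cover has size at least $(1-\epsilon)|V|$.

Choose $\sigma\in[B]$, $\omega\in\Omega$ and $c\in\mathbb Z_k$ uniformly, and let
$$J=\{z\in V:z_\sigma(\omega)\ne c\}.$$
Each vertex lies outside $J$ with probability $1/k$. An edge lies inside $J$ with probability at most its cost, hence at most $\epsilon$.

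We repair these rare violations by mixing in a solution with slack, in the spirit of the smoothing of Raghavendra and Steurer [RS]. Let $p=1/(2r)$ and $\rho=3(4r)^r\epsilon$. We may assume $\rho\le1$, as otherwise the claimed bound is trivial.

Let $J^*$ equal $J$ with probability $1-\rho$. Otherwise let $J^*$ contain each vertex independently with probability $p$. For $|U|\le r$ and $T\subseteq S$ with $|S|\le r$, define
$$y_U=\begin{cases}\Pr[U\subseteq J^*]&\text{if $U$ is independent,}\\0&\text{otherwise,}\end{cases}\qquad\mu_S(T)=\sum_{T\subseteq U\subseteq S}(-1)^{|U\setminus T|}\,y_U .$$
By Möbius inversion, $\sum_{U\subseteq T\subseteq S}\mu_S(T)=y_U$ for all $U\subseteq S$. So the $\mu_S$ have total mass 1 and consistent marginals. They vanish on every $T$ that contains an edge.

It remains to check that $\mu_S(T)\ge0$ for independent $T$. We split it according to the two cases in the definition of $J^*$.

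- Without the restriction to independent $U$, the terms coming from $J$ would sum to $\Pr[J\cap S=T]\ge0$. At most $2^r$ terms are omitted, and each has absolute value at most $\epsilon$.
- The terms coming from the product distribution sum to at least $p^{|T|}\big(2-(1+p)^r\big)\ge p^r/3$.

Therefore $\mu_S(T)\ge-2^r\epsilon+\rho p^r/3=0$.

Since $k\ge3$, every set of at most two vertices is independent. So the first and second moments of the $\mu_S$ are exactly those of $J^*$. Take $\mathbf v_0$ to be the constant random variable 1. Take $\mathbf v_i$ to be the random variable that equals $-1$ when $i\in J^*$ and $1$ otherwise. With the inner product $\mathbb E[\mathbf v\mathbf v']$, this is a feasible solution of $\mathrm{SDP}^{\ell_1}_r$, of value at most $(1/k+\rho)|V|$. The gap is at least
$$\frac{1-\epsilon}{1/k+\rho}\ge k-k\epsilon-k^2\rho ,$$
as required.

For completeness we include the upper bound, following [Hal]. Given a solution of $\mathrm{SDP}_r$, put $x_i=(1+\mathbf v_0\cdot\mathbf v_i)/2$ and $\tau=\ln\ln n/(16k\ln n)$. Let
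$$P=\Big\{i:x_i\ge\frac{1+\tau}k\Big\},\qquad M=\Big\{i\notin P:x_i\ge\frac{1-k\tau}k\Big\}.$$
The $x_i$ sum to at least 1 on every edge, so an edge $e$ that misses $P$ lies in $M$.

Under $\mu_e$, the number of cover vertices in such an edge lies in $[1,k]$ and has mean at most $1+\tau$. Its variance is therefore at most $k\tau$. Thus the vectors $\mathbf w_i=(\mathbf v_i-(\mathbf v_0\cdot\mathbf v_i)\mathbf v_0)/2$ satisfy $\|\sum_{i\in e}\mathbf w_i\|^2\le k\tau$. For $i\in M$ they also satisfy $\|\mathbf w_i\|^2=x_i(1-x_i)\ge1/(4k)$.

For a standard Gaussian vector $g$, let $I=\{i\in M:g\cdot\mathbf w_i>2\sqrt{\tau\ln n}\}$. Each edge lies in $I$ with probability at most $n^{-2k}$. Each vertex of $M$ lies in $I$ with probability at least $(\ln n)^{-1/2-o(1)}$. So some outcome $I$ is independent and has $|I|\ge2k\tau|M|$. Then $P\cup(M\setminus I)$ is a vertex cover of size at most $\frac k{1+\tau}\sum_ix_i$. $\square$

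## References

[AAT] M. Alekhnovich, S. Arora, I. Tourlakis. Towards strong nonapproximability results in the Lovász–Schrijver hierarchy. STOC 2005.

[AK] N. Alon, N. Kahale. Approximating the independence number via the θ-function. *Math. Programming* 80, 1998.

[ARV] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2009.

[BGH+] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. FOCS 2012.

[BLM] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Cha] M. Charikar. On semidefinite programming relaxations for graph coloring and vertex cover. SODA 2002.

[CNR] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931.

[FLS] U. Feige, M. Langberg, G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.* 33, 2004.

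[FR] P. Frankl, V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[GMT08] K. Georgiou, A. Magen, I. Tourlakis. Vertex Cover resists SDPs tightened by local hypermetric inequalities. IPCO 2008.

[GMT09] K. Georgiou, A. Magen, I. Tourlakis. On the tightening of the standard SDP for Vertex Cover with $\ell_1$ inequalities. FSTTCS 2009.

[GSV] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[Hal] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.* 31, 2002.

[HMM] H. Hatami, A. Magen, E. Markakis. Integrality gaps of semidefinite programs for Vertex Cover and relations to $\ell_1$ embeddability of negative type metrics. APPROX 2007.

[Kar] G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Trans. Algorithms* 5, 2009.

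[KG] J. Kleinberg, M. Goemans. The Lovász theta function and a semidefinite programming relaxation of vertex cover. *SIAM J. Discrete Math.* 11, 1998.

[KMS] D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45, 1998.

[KR] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. System Sci.* 74, 2008.

[Mau] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[OAI] OpenAI. *The Unique Games Theorem*, and *The Factor-Two Hardness Threshold for Vertex Cover*. Preprints, github.com/openai/math, 2026.

[RS] P. Raghavendra, D. Steurer. Integrality gaps for strong SDP relaxations of Unique Games. FOCS 2009.

[SJ] J. Spalding-Jamieson. Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line. arXiv:2610.41945.

[Tou] I. Tourlakis. Towards optimal integrality gaps for hypergraph vertex cover in the Lovász–Schrijver hierarchy. APPROX 2005.
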